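# ALMOST LINEAR NONNEGATIVE FACTORIZATIONS OF HEAT AND TRANSPORT KERNELS ON CLOSED RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic optimal transport on a manifold is computed by repeated multiplication with the heat kernel or with the kernel $\exp(-\operatorname{dist}^p/\varepsilon)$. Exponentially small entries can carry the transport plan, so a substitute for the kernel should have small relative error in each entry. We fix a closed smooth Riemannian manifold of dimension $d$ and consider any $n$ points with separation of order $n^{-1/d}$. Time, regularization, and tolerance may be any inverse powers of $n$. We prove that the heat kernel is, to the prescribed relative tolerance in every entry, a product of nonnegative matrices with $n^{1+o(1)}$ nonzero entries in total. Cut points and conjugate points are included. The same holds for $\exp(-\operatorname{dist}^p/\varepsilon)$, $p>1$, when $\sqrt\varepsilon$ is at most the separation. For larger $\varepsilon$ this accuracy holds outside any fixed neighborhood of the cut locus, and the error in the cost is $O(\varepsilon\log n)$ everywhere. These last two guarantees also hold for $p=1$ when $\varepsilon$ is at least the separation. We show that the exponent of this threshold is sharp in dimensions $d\ge5$.

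**Key words.** optimal transport, entropy regularization, heat kernel, geodesic distance, cut locus, nonnegative factorization

**AMS subject classifications.** 49Q22, 65F50, 58J35, 68Q25

## 1. Introduction

Fast versions of the Sinkhorn, or Bregman projection, algorithm [3, 10] fall into three families. The first uses a fast transform. Examples are the fast Gauss transform [11], harmonic analysis on the torus and the sphere [4], numerical heat diffusion [14, 21], and methods for graphs of bounded genus [8]. These methods need special structure, or they do not control the relative error of very small entries. That error matters because the scaling vectors of the algorithm can vary by a factor $e^{C/\varepsilon}$.

The second family truncates the kernel [20, 24]. The retained entries depend on the current dual potentials and must be found again when these change.

The third family replaces the kernel by a matrix of low rank. Tenetov, Wolansky, and Kimmel [22], building on [23], start from the identity

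$$\operatorname{dist}^p(x,y)=2^{p-1}\min_z\big(\operatorname{dist}^p(x,z)+\operatorname{dist}^p(z,y)\big).\tag{1}$$

They restrict $z$ to $m$ points and soften the minimum. This gives a nonnegative factorization $\boldsymbol R_1\boldsymbol R_2^t$ that is valid on any compact manifold and independent of the marginals. An iteration takes $O(mn)$ operations, and the error in the cost lies between $-\varepsilon\log m$ and $O(m^{-1/d})$. Later low-rank methods use Nyström approximation [1] or positive random features [19]. The rank must, however, grow as $\varepsilon$ decreases. For the quadratic cost it reaches order $n$ when $\sqrt\varepsilon$ reaches the sample spacing (section 7.2).

We show that allowing many sparse nonnegative factors removes this loss. Let $M$ be a closed connected smooth Riemannian manifold of dimension $d$, with heat kernel $K_t$. Let $\mathrm{Cut}\subset M\times M$ be the set of pairs of cut points. A set is *$h$-separated* if its points are at mutual distance at least $h$.

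**Theorem 1.** *For every $\eta>0$ there is $C=C(M,\eta)$ with the following property. Let $h,t,\delta\in(0,1]$ and let $X\subset M$ be $h$-separated. There are nonnegative matrices $\boldsymbol A_1,\dots,\boldsymbol A_L$, with at most $Ch^{-d}(ht\delta)^{-\eta}$ nonzero entries in total, such that*

$$e^{-\delta}\le\frac{(\boldsymbol A_1\cdots\boldsymbol A_L)_{xy}}{K_t(x,y)}\le e^{\delta}\qquad\text{for all }x,y\in X.$$

**Theorem 2.** *Let $p\ge1$, $\eta>0$, and let $U$ be an open neighborhood of $\mathrm{Cut}$. There is $C=C(M,p,U,\eta)$ with the following property. Let $h,\varepsilon,\delta\in(0,1]$, with $\varepsilon\ge h$ if $p=1$. Let $X\subset M$ be $h$-separated and put $H_{xy}=\exp(-\operatorname{dist}^p(x,y)/\varepsilon)$. There is a product $\widetilde{\boldsymbol H}$ of nonnegative matrices, with at most $Ch^{-d}(h\varepsilon\delta)^{-\eta}$ nonzero entries in total, such that*

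(a) *$C^{-1}\le\widetilde H_{xy}/H_{xy}\le Ch^{-d}$ for all pairs;*

(b) *$e^{-\delta}\le\widetilde H_{xy}/H_{xy}\le e^\delta$ for all pairs outside $U$;*

(c) *$e^{-\delta}\le\widetilde H_{xy}/H_{xy}\le e^\delta$ for all pairs, if $p>1$ and $\varepsilon\le h^2$.*

Farthest point sampling produces $n$ points with $h^{-d}=O(n)$. For such samples, and inverse polynomial parameters, both bounds are $n^{1+o(1)}$. To our knowledge no earlier factorization on a general manifold has this size and accuracy. No curvature or genericity assumption is made. The distances are those of the fixed smooth manifold, and the constants are large, so the results are asymptotic.

The proof has two parts. The first applies (1) separately at each scale. A pair of digits of the two endpoints is stored as the position of a particle moving from one digit to the other. The position takes about half the memory of the pair, and convexity makes any deviation from uniform motion exponentially unlikely. To consult tables indexed by the endpoints, we temporarily use these positions as random masks. This device comes from catalytic computation [6], in particular from Cook and Mertz [9], and rests on polynomial interpolation along lines [2].

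The second part treats the cut locus. As in [22] and in Molchanov's analysis of the heat kernel [17], we pass through midpoints. When $\varepsilon\ll h^2$, accurate quadrature would need far more than $n$ of them. However, a source and an approximate midpoint determine at most one relevant target. The first factor can identify this target and correct the quadrature error in advance.

Section 2 fixes notation. Section 3 constructs the multilevel decomposition, and section 4 applies it to smooth costs. Section 5 treats the cut locus, and section 6 proves the two theorems. Section 7 gives consequences for Bregman projections and two lower bounds.

## 2. Preliminaries

### 2.1. Entropic optimal transport

For a positive matrix $\boldsymbol H$ and probability vectors $\mu,\nu$, let

$$W_{\boldsymbol H}(\mu,\nu)=\varepsilon\min_\pi\sum_{x,y}\pi_{xy}\log(\pi_{xy}/H_{xy}),$$

where $\pi$ ranges over couplings of $\mu$ and $\nu$. The minimizer is a diagonal scaling of $\boldsymbol H$. The Bregman iterations for this problem and for barycenters use only pointwise operations and multiplications by $\boldsymbol H$ and $\boldsymbol H^t$ [3].

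### 2.2. Networks

Throughout, $\Lambda$ is a large parameter and $h,\varepsilon,t,\delta\ge1/\Lambda$. For the theorems take $\Lambda=1/(ht\delta)$ or $1/(h\varepsilon\delta)$. If this number is bounded, the full matrix can be stored.

An error is *negligible* if it is $O(\Lambda^{-A})$, where $A$ is fixed beforehand and is as large as we wish. Constructions may depend on $A$, and replacing $\Lambda$ by a fixed power changes nothing. We write $\Lambda^{O(\eta)}$ for a bound $C_\eta\Lambda^{C\eta}$ with $C$ independent of $\eta$. If this bound is attainable for every small $\eta$, letting $\eta$ decrease slowly gives $\Lambda^{o(1)}$.

The symbol $\sigma$ denotes the unit cube or the standard simplex $\{z\ge0,\ \sum z_i\le1\}$ in $\mathbb R^d$. A function, possibly depending on $\Lambda$, is *regular* if it and its derivatives of each order are bounded independently of $\Lambda$. A regular cost $c(x,z)$ on $\sigma\times\sigma$ is *twisted* if $\partial_x\partial_zc$ has a uniformly bounded inverse.

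A *network* is a directed acyclic graph with nonnegative arc weights, a source for each row, and a sink for each column. Its $(x,z)$ entry is the sum, over paths from $x$ to $z$, of the products of the weights. Its *size* counts vertices and arcs, and its *depth* is the length of a longest path. Subdividing arcs turns a network of size $N$ and depth $L$ into a product of nonnegative matrices with $O(NL)$ nonzero entries.

A matrix has *complexity* $N$ if, up to negligible relative error in each entry, it is the matrix of a network of size $N\Lambda^{o(1)}$ and depth $\Lambda^{o(1)}$. Sizes add under sums, products, and assembly from blocks. Nonnegative diagonal scalings are free. We therefore write $c\equiv c'$ when $c-c'$ is a function of $x$ plus a function of $z$.

**Lemma 3.** *Up to negligible relative error:*

(i) *if $\sup|f|\cdot\sup|g|=O(\Lambda^{-\eta})$, then $e^{f(x)g(z)}$ is a sum of $O(1)$ nonnegative matrices of rank one;*

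(ii) *if $\Phi$ is regular, then $e^{\Phi(x,z)}$ is a sum of $\Lambda^{o(1)}$ such matrices.*

*Proof.* Rescale so that $f,g=O(\Lambda^{-\eta/2})$. The average over $\omega\in\{\pm1\}^N$ of

$$\Big(1+\sum_{j=1}^N\omega_jf(x)^j\Big)\Big(1+\sum_{j=1}^N\omega_j\frac{g(z)^j}{j!}\Big)$$

equals $\sum_{j=0}^N(fg)^j/j!$. Both factors are positive, and a large fixed $N$ proves (i). For (ii), divide both domains into pieces of diameter $\Lambda^{-\eta}$. On each pair of pieces replace $\Phi$ by a Taylor polynomial of large fixed degree, and apply (i) to each mixed monomial. ∎

Entrywise multiplication by a nonnegative matrix of rank one is a diagonal scaling. Hence a bounded number of entrywise factors of type (i) increases the size of a network by a constant factor.

### 2.3. Short programs

A *branching program* is a directed acyclic graph with a start node. Each nonterminal node queries one bit and has a successor for each answer, and terminal nodes are labeled $0$ or $1$. A program with $B$ nodes can be run on a fixed schedule of at most $B$ queries. One goes through the nodes in topological order, makes every query, and ignores the answer unless that node is the current one. Only the current node is stored.

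A program is *short* if it has $\Lambda^{o(1)}$ nodes. A function of boundedly many real arguments *has short programs* if it is represented by a sign and $O(\log\Lambda)$ binary digits, each computed by a short program from $O(\log\Lambda)$ digits of the arguments. A function is *easy* if it is within negligible absolute error of such a function.

Short programs are closed under composition. A computation in logarithmic space has branching programs of size polynomial in its input length. This covers arithmetic on binary numbers, selection from a list, and the sum and minimum of a list [12].

### 2.4. The heat kernel

Write $K_t=(4\pi t)^{-d/2}e^{-\operatorname{dist}^2/4t}a_t$. We use the following known facts for $0<t\le1$. On $M\times M$,

$$a_t\ge C^{-1},\qquad|\nabla^jK_t|\le C_jt^{-(d+1+j)}e^{-\operatorname{dist}^2/4t}\quad(j\ge0),\tag{2}$$

where $\nabla$ acts on both variables; see [13, Theorem 5.3.4] and [16, Theorem 3.5]. On compact sets disjoint from $\mathrm{Cut}$, the spatial derivatives of $a_t$ of each order are bounded uniformly in $t$ [16, Theorem 1.1]. Thus $\log a_t$ is regular on such sets.

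## 3. Multilevel decomposition of a perturbed quadratic cost

### 3.1. Digits, lookups, and tests

Fix $0<\eta\le1/20$. Let $R$ and $G$ be the smallest powers of two not less than $\Lambda^\eta$ and $\Lambda^{5\eta^2}$, respectively. Put

$$r=R/G,\qquad s_\ell=R^{-\ell},\qquad B=\Lambda^{\eta^2},\qquad T=\lceil\Lambda^{4\eta^2}\rceil.$$

Let $\mathcal A=\{0,\dots,r-1\}^d$ and $\mathcal D=\{0,\dots,4R-1\}^d$. Rows and columns are words

$$x=(a_1,\dots,a_k,i),\qquad z=(b_1,\dots,b_k,j),$$

with $a_\ell,b_\ell\in\mathcal A$ and $1\le i,j\le w$. Write $[x]_\ell=\sum_{m\le\ell}s_ma_m$ and $[z]_\ell=\sum_{m\le\ell}s_mb_m$.

An *address* of level $\ell$ is a sequence $\varphi_1,\dots,\varphi_\ell$ of $\mathcal D$-valued functions. Each bit of $\varphi_m$ must be computed from the bits of $a_1,b_1,\dots,a_m,b_m$ by a program with at most $B$ nodes. A *left lookup* of level $\ell$ is a bit

$$\alpha(\varphi_1,\dots,\varphi_\ell;\ a_{\ell+1},\dots,a_k,i),$$

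where $\alpha$ is an arbitrary table. A *right lookup* has $b_{\ell+1},\dots,b_k,j$ after the semicolon. A *left test* of level $\ell$ is a program with at most $B$ nodes whose queries are left lookups of level $\ell$. Right tests are defined in the same way.

**Proposition 4.** *Let $1\le k\le1/\eta$ and $\varepsilon\le s_k^2/R$. For $1\le\ell\le k$, let $P_\ell$ be a linear combination of at most $B$ tests of level $\ell$, whose coefficients have absolute sum at most $s_\ell^2/G$. Put*

$$c(x,z)=\tfrac12\big|[x]_k-[z]_k\big|^2+\sum_{\ell=1}^kP_\ell(x,z).\tag{3}$$

*Up to negligible relative error, $e^{-c/\varepsilon}$ is the matrix of a network of size $wR^{dk}\Lambda^{O(\eta)}$ and depth $\Lambda^{O(\eta)}$.*

The next two subsections give the proof.

### 3.2. Construction of the network

Let $J=d\lceil\eta^{-3}\rceil$ and $\kappa=\lceil(4R)^{d/J}\rceil$. Choose a prime $q$ with $J\kappa<q\le2J\kappa$. Then $q^J=O(R^d)$ and $q^k=O(\Lambda^{\eta^3})$. Encode $\mathcal D$ injectively in $\{0,\dots,\kappa-1\}^J\subset\mathbb F_q^J$.

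We describe the network as a nondeterministic procedure with a fixed schedule. Each step is a layer, whose vertices are the possible memory states. *Charging* $\gamma$ multiplies the arc weight by $e^{-\gamma/\varepsilon}$.

The memory holds $k$ registers and a spare register, all with values in $\mathbb F_q^J$, and an index. It also has scratch space for two program nodes, one element of $\mathcal D$, and an accumulator in $\mathbb F_q$. The source $x$ sets register $\ell$ to the code of $Ta_\ell$, the index to $i$, and everything else to zero. A final state is joined to the sink $z$ if its index is $j$ and register $\ell$ encodes $Tb_\ell$ for every $\ell$.

**Reads.** Each register is read exactly $T$ times. At the $\tau$th read of register $\ell$, choose any $(a,b)\in\mathcal A^2$ for which the register encodes $(T-\tau+1)a+(\tau-1)b$. Replace this vector by $(T-\tau)a+\tau b$ and charge

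$$\frac{s_\ell^2}{2T}|b-a|^2.$$

The read *returns* $(a,b)$, which may be used within the same step. If no such pair exists, the path ends. All these vectors lie in $\mathcal D$, since $Tr\le R$. A symbol $\varphi_m$ is computed by running its programs, answering each query by a read of one of the registers $1,\dots,m$.

**Lookups.** The schedule will ensure that, during a lookup of level $\ell$, the arguments after the semicolon are visible in registers $\ell+1,\dots,k$ and in the index. For each value of these arguments, extend $\alpha$ to a polynomial $\widehat\alpha$ on $(\mathbb F_q^J)^\ell$ of degree less than $\kappa$ in each scalar variable. Denote registers $2,\dots,\ell$ by $e_2,\dots,e_\ell$ and the *spare* register by $e_{\ell+1}$. Clear the accumulator and call Eval$(\ell)$.

> **Algorithm 1.** Table lookup.
>
> **function** Eval$(m)$
>
> If $m=0$, add $\widehat\alpha(e_2,\dots,e_{\ell+1})$ to the accumulator and return.
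>
> Otherwise, for each $\lambda\in\mathbb F_q\setminus\{0\}$:
> 1. compute $\varphi_m$ and set $e_{m+1}\leftarrow\varphi_m+\lambda e_{m+1}$;
> 2. call Eval$(m-1)$;
> 3. compute $\varphi_m$ again and set $e_{m+1}\leftarrow\lambda^{-1}(e_{m+1}-\varphi_m)$.

The lookup answers $1$ if the accumulator equals $(-1)^\ell$, and $0$ otherwise.

Step 2 neither changes $e_{m+1}$ nor applies a read to it. Hence step 3 undoes step 1 whenever the two computations of $\varphi_m$ agree. Also, a polynomial $F$ on $\mathbb F_q^J$ of total degree less than $q-1$ satisfies

$$\sum_{\lambda\ne0}F(\varphi+\lambda e)=-F(\varphi)\qquad\text{for every }e,\tag{4}$$

because $\sum_{\lambda\in\mathbb F_q}\lambda^u=0$ for $0\le u<q-1$. Since $J(\kappa-1)<q-1$, this applies to each vector argument of $\widehat\alpha$.

Suppose that all symbols are computed correctly. By (4) and induction, Eval$(m)$ adds

$$(-1)^m\,\widehat\alpha(\varphi_1,\dots,\varphi_m,e_{m+2},\dots,e_{\ell+1})$$

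to the accumulator. The lookup is then correct, whatever the spare register initially contains.

**Schedule.** Put $u_\ell(x)=\sum_{m>\ell}R^{\ell-m}a_m$, and define $u_\ell(z)$ similarly. Their coordinates lie in $[0,1/G]$.

1. For $\ell=1,\dots,k$, make the first read of register $\ell$. If it returns $(a,b)$, also charge $-s_\ell^2u_\ell(x)\cdot(b-a)$. Then run the left tests of $P_\ell$, charging the coefficient of each test that answers $1$.
2. Erase the index. In a separate step, choose a new index.
3. For $\ell=k,\dots,1$, run and charge the right tests of $P_\ell$. Then read register $\ell$ until it has been read $T$ times. If the last read returns $(a,b)$, also charge $s_\ell^2u_\ell(z)\cdot(b-a)$.

At level $\ell$ of stage 1, the registers above $\ell$ still have their initial values. At level $\ell$ of stage 3, they already have their final values. Thus $u_\ell(x)$, $u_\ell(z)$, and the arguments after the semicolons are visible when needed. They are correct on every path from $x$ to $z$.

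There are at most $kB$ tests and $B$ lookups per test. A lookup computes $O(q^k)$ symbols, each with $O(B\log\Lambda)$ reads. The total is $O(B^3q^k\log\Lambda)\le T-2$, so the schedule is feasible and has $O(T)$ steps. Loop counters are determined by the layer and need no memory.

A layer has $O(wR^{d(k+2)}B^2q)$ states, and a read has at most $R^{2d}$ outcomes. The choice of the new index starts from states with no index, so it costs no further factor $w$. This proves the bounds on size and depth.

### 3.3. Approximation bounds

Fix $x,z$ and put $v_\ell=b_\ell-a_\ell$. On a path from $x$ to $z$, call level $\ell$ *faithful* if every read of register $\ell$ returns $(a_\ell,b_\ell)$. Exactly one path is faithful at all levels. Its charge is

$$\sum_\ell s_\ell^2\Big(\tfrac12|v_\ell|^2+v_\ell\cdot\big(u_\ell(z)-u_\ell(x)\big)\Big)+\sum_\ell P_\ell=c(x,z).$$

Consider another path, and let $m$ be its smallest unfaithful level. We compare its charges with those of the faithful path, level by level.

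At levels $\ell<m$, all reads, addresses, lookups, and tests are correct. The charges agree.

Register $m$ is masked in Algorithm 1 only with symbols computed from registers $1,\dots,m-1$. Every such mask is therefore removed before the next read of register $m$. Consequently this register moves from $Ta_m$ to $Tb_m$ through its reads alone. Their increments $v^{(1)},\dots,v^{(T)}$ are integer vectors with sum $Tv_m$. If all were equal to $v_m$, every read would return $(a_m,b_m)$. Hence

$$V:=\sum_\tau|v^{(\tau)}-v_m|^2\ge1,\qquad\frac1{2T}\sum_\tau|v^{(\tau)}|^2=\frac12|v_m|^2+\frac V{2T}.$$

The two linear charges change by at most $2s_m^2\sqrt{dV}/G$. The charges of the tests change by at most $s_m^2/G$.

At a level $\ell>m$, the total charge on any path is $O(r^2s_\ell^2)$ in absolute value. These levels together contribute $O(s_m^2/G^2)$.

Since $G/T\to\infty$, the excess charge is at least

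$$s_m^2\Big(\frac V{2T}-\frac{CV}G\Big)\ge\frac{s_k^2}{4T}\ge\frac{\varepsilon R}{4T}.$$

A path from $x$ to $z$ is determined by the outcomes of its reads, so there are at most $R^{2dkT}$ paths. The total weight of the unfaithful paths, divided by $e^{-c/\varepsilon}$, is at most

$$\exp\big(2dkT\log R-R/(4T)\big).$$

This is negligible because $R/T^2$ exceeds a positive power of $\Lambda$. Proposition 4 follows. ∎

## 4. Decomposition for smooth costs

### 4.1. Twisted costs

Part (ii) of the next proposition allows a small correction that depends on a third point. It will be used at the cut locus.

**Proposition 5.** *Let $c$ be twisted, let $X,Z\subset\sigma$ be $h$-separated with $h\le1$, and let $\varepsilon\ge1/\Lambda$.*

(i) *The matrix $e^{-c/\varepsilon}$ on $X\times Z$ has complexity $h^{-d}$.*

(ii) *Let $Y\subset\sigma$ be nonempty and $h$-separated, let $\Psi:\sigma\times\sigma\to\mathbb R^d$ be regular, and let $\Gamma(x,z,y)$ have short programs. Suppose that $\varepsilon\le h^2\Lambda^{-\eta_1}$ and that $|\Gamma|\le h^2\Lambda^{-\eta_1}$ on $X\times Z\times Y$, for a fixed $\eta_1>0$. There is a map $y^\sharp:X\times Z\to Y$, equal to $y$ whenever $y\in Y$ and $|\Psi(x,z)-y|\le h/4$, for which*

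$$\exp\Big(-\frac{c(x,z)+\Gamma(x,z,y^\sharp(x,z))}\varepsilon\Big)$$

*has complexity $h^{-d}$.*

*Proof.* Fix a small $\eta$, with $\eta\le\eta_1/20$ in case (ii), and use the parameters of section 3. If $h>1/R$, store all the entries. Assume $h\le1/R$.

*Localization.* Divide $X$ and $Z$ into $O(R^{4d})$ groups of diameter at most $\rho=R^{-4}$. For a pair of groups choose points $x_0,z_0$ in them, and put $Q=-\partial_x\partial_zc(x_0,z_0)$. For a large constant $\beta\ge1$, the coordinates

$$\hat x=\tfrac12\mathbf 1+\frac{x-x_0}{\beta\rho},\qquad\hat z=\tfrac12\mathbf 1+\frac{Q(z-z_0)}{\beta\rho}$$

lie in $[0,1)^d$. The points remain $h$-separated.

Divide $c,\Gamma,\varepsilon$ by $(\beta\rho)^2$, keeping their names. Taylor expansion to a large fixed order gives, with an error whose ratio to $\varepsilon$ is negligible,

$$c\equiv\tfrac12|\hat x-\hat z|^2+R^{-3}\sum_\nu f_\nu(\hat x)g_\nu(\hat z).\tag{5}$$

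The sum has $O(1)$ terms. The terms of degree at least three have coefficients $O(\rho)$, so we may take $f_\nu,g_\nu$ to be $1$-Lipschitz on the unit cube in the maximum norm.

*Digits.* Let $k$ be the largest nonnegative integer with $s_k\ge\max(h,\sqrt{\varepsilon R})$, or $0$ if there is none. Then $R^k\le1/h$ and $k\le1/\eta$.

Expand the coordinates of $\hat x$ in base $R$. Classify points by the quotients of their first $k$ digits on division by $r$, and by their digits in positions $k+1$ and $k+2$. There are $G^{dk}R^{2d}=\Lambda^{O(\eta)}$ classes. Do the same for $\hat z$. On a pair of classes,

$$\hat x=x^\circ+[x]_k+\xi,\qquad\hat z=z^\circ+[z]_k+\zeta,\qquad\xi,\zeta\in[0,s_{k+2})^d,$$

where $x^\circ,z^\circ$ are fixed and $a_\ell,b_\ell\in\mathcal A$ are the remainders of the digits. At most $w=O((s_k/h)^d)$ points share the same $k$ remainders, and we number them by the index. Thus $wR^{dk}=O(h^{-d})$. Tables are extended arbitrarily to words that represent no point.

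*Telescoping.* For a product $fg$ in (5), write $f^{(\ell)}=f(x^\circ+[x]_\ell)$, and similarly for $g$. Then

$$fg\equiv\sum_{\ell=1}^k\Big[(f-f^{(\ell-1)})(g^{(\ell)}-g^{(\ell-1)})+(f^{(\ell)}-f^{(\ell-1)})(g-g^{(\ell)})\Big]+(f-f^{(k)})(g-g^{(k)}),$$

and

$$\tfrac12|\hat x-\hat z|^2\equiv\tfrac12\big|[x]_k-[z]_k\big|^2-\sum_{\ell=1}^ks_\ell(\xi\cdot b_\ell+a_\ell\cdot\zeta)-\xi\cdot\zeta.$$

After substitution in (5), level $\ell$ consists of $O(1)$ products $F(x)F'(z)$ with $\sup|F|\cdot\sup|F'|\le s_\ell^2/R$. In each product, one factor depends only on the first $\ell$ digits of its argument.

Expand each factor as its supremum norm times $\sum_{i\ge1}\pm2^{-i}$, and truncate after $O(\log\Lambda)$ terms. Each sign is a lookup of level $\ell$, with address $\varphi_m=a_m$ or $\varphi_m=b_m$. The lookups for one product can all be taken left, or all right. A product of two signs equals $2\chi-1$, where the test $\chi$ compares them. Up to a constant and a negligible multiple of $\varepsilon$, level $\ell$ is thus a combination of $O(\log^2\Lambda)$ tests. Its coefficients have absolute sum $O(s_\ell^2/R)$, which is less than $s_\ell^2/G$.

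There remain $O(1)$ products of size at most $s_{k+2}^2$, and two cases.

- If $s_{k+1}<h$, then $k\ge1$ and a point in a class is determined by its $k$ digits. These products can be included in $P_k$.
- Otherwise $s_{k+1}<\sqrt{\varepsilon R}$, so $s_{k+2}^2<\varepsilon/R$. Lemma 3(i) supplies the corresponding entrywise factors.

Proposition 4 now applies; when $k=0$ it is not needed. Assembling the $\Lambda^{O(\eta)}$ blocks proves (i).

*The third point.* Under the hypotheses of (ii), the rescaled quantities satisfy $\varepsilon,|\Gamma|\le h^2/R$. Hence $s_{k+1}<h\le s_k$, and we are in the first case.

Approximate $\Psi$ within $h/16$ on the pair of groups by a Taylor polynomial $\widehat\Psi(\hat x,\hat z)$ of fixed degree, with coefficients rounded to $O(\log\Lambda)$ binary digits. Its derivative is $O(\rho)$, so $R^2\widehat\Psi$ is $1$-Lipschitz in the maximum norm. Define

$$N_m=\big\lfloor R^{m+2}\,\widehat\Psi(x^\circ+[x]_m,\ z^\circ+[z]_m)\big\rfloor,\qquad\varphi_m=N_m-RN_{m-1}+R\mathbf 1.$$

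Between levels $m-1$ and $m$ the arguments move by at most $s_{m-1}$. Therefore $\varphi_m\in[0,3R)^d$. It is obtained by boundedly many arithmetic operations from the digits of levels at most $m$, so $(\varphi_1,\dots,\varphi_k)$ is an address.

Since $N_0$ is fixed, this address determines $N_kR^{-k-2}$. That point is within $h/16+2\sqrt d\,s_k/R^2\le h/8$ of $\Psi(x,z)$. Let $y^\sharp$ be a nearest point of $Y$ to it. By separation, $y^\sharp$ has the stated property.

Every binary digit of the original coordinates of $x$, $z$, and $y^\sharp$ is now a left lookup of level $k$. The digits of the positive and negative parts of the original $\Gamma(x,z,y^\sharp)$ are therefore tests of level $k$. Only digits whose place value is at most the supremum of $|\Gamma|$ are needed. After rescaling, their coefficients have absolute sum $O(s_k^2/R)$. Adding them to $P_k$ proves (ii). ∎

### 4.2. Costs without twist

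For $p=1$ we use a nonnegative form of the butterfly algorithm [7].

**Proposition 6.** *If $c$ is regular, $X,Z\subset\sigma$ are $h$-separated with $h\le1$, and $\varepsilon\ge h$, then $e^{-c/\varepsilon}$ has complexity $h^{-d}$.*

*Proof.* On pairs of groups of diameter $\Lambda^{-\eta}$, Taylor expansion reduces $c$ to a sum of $O(1)$ products $f(x)g(z)$ of regular polynomials. We may assume $g(0)=0$. Let $k$ be minimal with $R^{2-k}\le h$. Now let $f^{(m)}$ denote the value of $f$ at the lower corner of the grid cube of side $R^{-m}$ containing its argument, and similarly for $g$. Then

$$fg=\sum_{m=1}^kf^{(k-m)}(g^{(m)}-g^{(m-1)})+\sum_{m=1}^k(f-f^{(k-m)})(g^{(m)}-g^{(m-1)})+f(g-g^{(k)}).$$

The products outside the first sum have size $O(R^{1-k})=O(\varepsilon/R)$, and Lemma 3(i) handles them.

For the first sum, let layer $m$, $0\le m\le k$, consist of pairs of an $x$-cube of side $R^{m-k}$ and a $z$-cube of side $R^{-m}$. An arc replaces the $x$-cube by its parent and the $z$-cube by a child. There is exactly one path from $x$ to $z$, and its arc into layer $m$ can charge the $m$th term. The size is $O(R^{d(k+1)})=h^{-d}\Lambda^{O(\eta)}$. ∎

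## 5. Semidiscrete decomposition at the cut locus

### 5.1. Construction of the midpoint sets

Let $c$ be a fixed positive multiple of $\operatorname{dist}^p$, and put

$$c_1=2^{p-1}c,\qquad S(x,z,y)=c_1(x,z)+c_1(z,y)-c(x,y).$$

By (1), $S\ge0$. It vanishes when $z$ is the midpoint of a minimizing geodesic from $x$ to $y$, and for $p>1$ only then.

Let $\Omega$ be the complement in $M\times M$ of $\mathrm{Cut}$ and the diagonal. On $\Omega$ the distance is smooth, and

$$\nabla_z\operatorname{dist}^p(x,z)=-p|u|^{p-2}u,\qquad u=\exp_z^{-1}x.\tag{6}$$

For $p>1$ this is a local diffeomorphism in $x$. Hence $c$ is twisted on compact subsets of $\Omega$. For $p=2$ the diagonal may be included.

Consider the triples $(x,z,y)$ for which $\operatorname{dist}(x,y)$ is at least half the injectivity radius and $z$ is such a midpoint. They form a compact set $\mathcal T$, on which $(x,z),(z,y)\in\Omega$. Fix a smooth triangulation of $M$, with closed simplices $\sigma_i$, fine enough that the following hold.

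- If $\sigma_i\times\sigma_l\times\sigma_j$ meets $\mathcal T$, then $\sigma_i\times\sigma_l$ and $\sigma_l\times\sigma_j$ lie in $\Omega$.
- If $\sigma_i\times\sigma_j$ meets $\mathrm{Cut}$, then its distances are at least half the injectivity radius. For Theorem 2 it also lies in $U$. We call it a *cut block*.
- Two simplices that touch lie in a coordinate cube containing no pair of cut points.

We identify each simplex with $\sigma$ by a chart. This changes distances by bounded factors.

Fix a cut block. Let $W$ be the compact set of midpoints of its pairs, and let $V$ be the union of the simplices meeting $W$. Then $W$ lies in the interior of $V$. For pairs in the block, $S(x,\cdot,y)$ is nonnegative and has uniformly bounded derivatives on a fixed neighborhood of $V$. The standard inequality for nonnegative functions with bounded Hessian gives

$$|\nabla_zS|^2\le CS\qquad(z\in V).\tag{7}$$

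Suppose $p>1$, and put $u=\exp_z^{-1}x$ and $v=\exp_z^{-1}y$. Their lengths are bounded above and below. On such vectors the map $u\mapsto|u|^{p-2}u$ has a Lipschitz inverse. Thus (6) and (7) give $|u+v|\le C\sqrt S$, and

$$\operatorname{dist}\big(y,\ \exp_z(-\exp_z^{-1}x)\big)\le C\sqrt{S(x,z,y)}\qquad(z\in V).\tag{8}$$

This estimate holds whether or not $x$ and $y$ are conjugate.

### 5.2. Correction of the midpoint approximation

The following lemma is proved in Appendix A. It makes no nondegeneracy assumption on the minima.

**Lemma 7.** *Let $\Phi(\theta,z)$ be regular, where $\theta\in\sigma\times\sigma$ and $z$ ranges over a disjoint union of boundedly many standard simplices. Let $1/\Lambda\le\varepsilon\le1$. Then*

$$\Phi,\qquad\min_z\Phi,\qquad-\varepsilon\log\int e^{-\Phi/\varepsilon}\,dz$$

*are easy. Moreover, short programs compute from $\theta$ a point at which $\Phi(\theta,\cdot)$ exceeds its minimum by a negligible amount.*

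Taking $\Phi=c_1(x,z)+c_1(z,y)$ on the simplices of $V$ shows that $c$ is easy on a cut block.

**Proposition 8.** *Let $p>1$ and $\varepsilon\le h^2$. Let $X\times Y$ lie in a cut block, with $X$ and $Y$ $h$-separated. If $c^*$ is easy on this block and $|c^*-c|\le C\varepsilon\log\Lambda$, then $e^{-c^*/\varepsilon}$ has complexity $h^{-d}$ on $X\times Y$.*

*Proof.* Let $b$ be an integer power of two with $h\log\Lambda\le b<2h\log\Lambda$, and put $h_1=b\Lambda^\eta$. If $h_1>1$, there are only $\Lambda^{O(\eta)}$ points and we store all the entries. Assume $h_1\le1$.

Let $Z$ be the disjoint union of the grids $b\mathbb Z^d\cap\sigma$ in the simplices of $V$. Round the near-minimizer of $c_1(x,\cdot)+c_1(\cdot,y)$ from Lemma 7 down to this grid. The resulting point $z(x,y)\in Z$ has short programs. By (7) and Taylor's formula,

$$S(x,z(x,y),y)\le Cb^2.\tag{9}$$

Define

$$\Gamma(x,z,y)=\begin{cases}c^*(x,y)-c_1(x,z)-c_1(z,y),&z=z(x,y),\\ b^2,&\text{otherwise.}\end{cases}$$

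Here the easy functions are replaced by approximations with short programs, whose errors are negligible multiples of $\varepsilon$. Then $\Gamma$ has short programs, and $|\Gamma|\le Cb^2$ by (9).

By greedy coloring, divide $X$, $Y$, and each grid into $\Lambda^{O(\eta)}$ subsets that are $h_1$-separated in coordinates. Fix a smooth map $M\to\mathbb R^d$ that agrees with the chart on the simplex containing $Y$. Let $\Psi(x,z)$ be the image of $\exp_z(-\exp_z^{-1}x)$ under this map.

For each triple $X',Z',Y'$ of subsets, apply Proposition 5(ii) to $c_1$ on $X'\times Z'$, with third set $Y'$ and separation $h_1$. Its hypotheses hold with $\eta_1=\eta$. Apply Proposition 5(i) to $c_1$ on $Z'\times Y'$. Multiply the two networks, sum over $Z'$, and assemble the blocks. The result has size $h^{-d}\Lambda^{O(\eta)}$. Up to negligible relative error, its $(x,y)$ entry is

$$\sum_{z\in Z}\exp\Big(-\frac{c(x,y)+S(x,z,y)+\Gamma(x,z,y^\sharp(x,z))}\varepsilon\Big),\tag{10}$$

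where $y^\sharp$ takes values in the subset containing $y$.

For $z=z(x,y)$, estimates (8) and (9) give $|\Psi(x,z)-y|\le Cb\le h_1/4$. Hence $y^\sharp=y$, and this term equals $e^{-c^*(x,y)/\varepsilon}$ up to negligible relative error.

Consider any other $z$. If $y^\sharp=y$, then $S+\Gamma\ge b^2$. If $y^\sharp\ne y$, then $|\Psi(x,z)-y|>h_1/4$, and (8) gives

$$S+\Gamma\ge h_1^2/C-Cb^2\ge b^2.$$

Since $b^2/\varepsilon\ge\log^2\Lambda$, these terms of (10) sum to at most

$$|Z|\,e^{C\log\Lambda-\log^2\Lambda}\,e^{-c^*(x,y)/\varepsilon},$$

a negligible relative error. ∎

## 6. Decomposition of the kernels

Assign each sample to one simplex containing it. There are boundedly many pairs of simplices, so we may treat the blocks separately.

### 6.1. Geodesic kernels

*Proof of Theorem 2.* On a block contained in $\Omega$, apply Proposition 5(i) if $p>1$, and Proposition 6 if $p=1$.

Next suppose that the two simplices touch, and work in a common coordinate cube. For each dyadic $s\ge h$, take the pairs of dyadic cubes of side $s$ that do not touch but whose parents touch. There are $O(s^{-d})$ such pairs. Together they partition the pairs of samples, except for $O(h^{-d})$ pairs at distance $O(h)$, whose entries we store directly.

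Taylor's formula gives $\operatorname{dist}^2(x,y)=(x-y)^tQ(x,y)(x-y)$, where $Q$ is smooth and $Q(x,x)$ is positive definite. On a selected pair of cubes consider

$$s^{-p}\operatorname{dist}^p\big(x_0+sx,\ x_0+s(e+y)\big),\qquad x,y\in[0,1]^d,$$

where $e\in\mathbb Z^d$ and $2\le|e|_\infty\le3$. This family extends smoothly to $s=0$, where it is the $p$th power of a Euclidean distance between disjoint cubes. By compactness it is uniformly regular, and uniformly twisted if $p>1$.

The rescaled points are $h/(Cs)$-separated, and the regularization is $\varepsilon/s^p$. For $p=1$ the latter is at least $h/s$. Proposition 5(i) or 6 therefore gives complexity $(s/h)^d$. Summing over the pairs of cubes and the $O(\log\Lambda)$ scales gives complexity $h^{-d}$. All blocks other than cut blocks now have negligible relative error, which proves (b).

On a cut block with $p>1$ and $\varepsilon\le h^2$, apply Proposition 8 with $c^*=c$. This proves (c), and (a) in this range.

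In the remaining cases $\varepsilon\ge h^2$. Let $Z$ be a maximal $h$-separated subset of $V$, and use the decomposition of [22],

$$\sum_{z\in Z}e^{-c_1(x,z)/\varepsilon}e^{-c_1(z,y)/\varepsilon}=H_{xy}\sum_{z\in Z}e^{-S(x,z,y)/\varepsilon}.$$

Both factors have complexity $h^{-d}$, by Proposition 5(i) or 6. Some point of $Z$ is within $h$ of a midpoint, and there $S\le Ch^2$. The last sum thus lies between $e^{-C}$ and $|Z|=O(h^{-d})$. This proves (a). ∎

### 6.2. The heat kernel

*Proof of Theorem 1.* First let $t\ge1/\log^2\Lambda$. By (2), the derivatives of $\log K_t$ of order $j\ge1$ are $O(t^{-(d+2)j})$. Cover $M$ by $\Lambda^{o(1)}$ coordinate cubes of side comparable to $t^{d+2}$, and assign each sample to one of them. On each rescaled pair of cubes, $\log K_t$ is regular up to an additive constant. Lemma 3(ii) gives the result.

Now let $t<1/\log^2\Lambda$. Put $\varepsilon=t$, $c=\operatorname{dist}^2/4$, and $c_1=2c$. On a product of simplices disjoint from $\mathrm{Cut}$, the cost $c-t\log a_t$ is twisted, by section 2.4 and the smallness of $t$. Proposition 5(i) applies there to $K_t$, and also to $K_{t/2}$.

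On a cut block we use

$$K_t(x,y)=\int_MK_{t/2}(x,z)K_{t/2}(z,y)\,d\mathrm{vol}(z).\tag{11}$$

Outside any fixed neighborhood of $W$, compactness gives $S\ge1/C$. By (2), that region contributes at most $Ct^{-2d-2}e^{-1/(Ct)}K_t(x,y)$, a negligible relative error.

Suppose $t\le h^2$, and restrict (11) to $V$. In coordinates its integrand is $(2\pi t)^{-d}e^{-\Phi/t}$ with $\Phi$ regular. By Lemma 7, $c^*=-t\log K_t$ is easy. By (2), $|c^*-c|\le Ct\log\Lambda$. Proposition 8 completes this case.

Suppose $t>h^2$. Choose finitely many fixed smooth nonnegative cutoffs, each supported in a chart and in $V$. Let their sum be at most $1$, and equal to $1$ near $W$. After inserting one of them in (11), the integrand in coordinates is

$$t^{-d}e^{-c(x,y)/t}\,F(z)\,e^{-S(x,z,y)/t},$$

where $F$ is regular and compactly supported, uniformly in $x,y$. By (7), the derivatives of $Fe^{-S/t}$ of order $N$ are $O(t^{-N/2})$.

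Apply the trapezoidal rule with spacing $h\Lambda^{-\eta}\le\sqrt t\,\Lambda^{-\eta}$. By Poisson summation its error for $Fe^{-S/t}$ is $O(\Lambda^{-\eta N})$ for every fixed $N>d$. By the lower bound in (2), a large $N$ gives negligible relative error in (11). The quadrature weights are nonnegative and independent of $x,y$. The block is thus a bounded sum of products of two matrices $K_{t/2}$, with a nonnegative diagonal matrix between them. Each of these has complexity $h^{-d}\Lambda^{d\eta}$ by Proposition 5(i). ∎

## 7. Bregman projections with the factorized kernel

### 7.1. Complexity and accuracy of the algorithm

Multiplication by $\widetilde{\boldsymbol H}=\boldsymbol A_1\cdots\boldsymbol A_L$, or by its transpose, takes a number of operations proportional to the number of nonzero entries. It uses no subtraction. Suppose that $h^{-d}=O(n)$ and that the parameters are inverse polynomial in $n$. Once the factors are given, a Bregman iteration takes $n^{1+o(1)}$ operations per input measure. The same factors serve all marginals and all iterations.

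Suppose that $e^{-\delta}\le\widetilde H_{xy}/H_{xy}\le e^\delta$ for all pairs. Then, for all $\mu,\nu$, the values and the optimal plans satisfy

$$|W_{\widetilde{\boldsymbol H}}(\mu,\nu)-W_{\boldsymbol H}(\mu,\nu)|\le\varepsilon\delta,\qquad\|\tilde\pi-\pi\|_1\le\delta.$$

The first bound holds for the objective at every coupling. For the second, Pinsker's inequality and the equality of the marginals give

$$\|\pi-\tilde\pi\|_1^2\le\sum(\pi-\tilde\pi)\log\frac\pi{\tilde\pi}=\sum(\pi-\tilde\pi)\log\frac H{\widetilde H}\le\delta\|\pi-\tilde\pi\|_1.$$

Where only Theorem 2(a) applies, the error in the value is $O(\varepsilon\log(2/h))$. The value bounds are uniform in the marginals, so they also hold for barycenter objectives with weights summing to one.

There is also an unregularized version.

**Corollary 9.** *Let $p>1$, $h,\delta\in(0,1]$, and let $X\subset M$ be $h$-separated. For every $\eta>0$ there is a directed acyclic graph with real arc lengths and $O(h^{-d}(h\delta)^{-\eta})$ arcs in which, for all $x,y\in X$, the distance from source $x$ to sink $y$ is within $\delta$ of $\operatorname{dist}^p(x,y)$.*

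*Proof.* Take the network of Theorem 2(c) with $\varepsilon=(h\delta)^2$, and give an arc of positive weight $\omega$ the length $-\varepsilon\log\omega$. The depth is $\Lambda^{o(1)}$, so there are at most $\exp(\Lambda^{o(1)})$ paths. The shortest length is therefore within $\varepsilon\Lambda^{o(1)}\le\delta$ of the cost. ∎

### 7.2. Comparison with low-rank approximations

A standard diagonal dominance argument shows why one low-rank product cannot suffice. Take $H_{xy}=e^{-|x-y|^2/\varepsilon}$ on a Euclidean grid of spacing $h$. Suppose that a matrix is within a factor $2$ of $H$ on a block formed by a fixed cube and its translate by a grid vector $e$.

Choose a subgrid of the first cube with spacing comparable to $\max(h,C\sqrt\varepsilon)$. After diagonal scaling, $H_{x,x'+e}$ becomes $e^{-|x-x'|^2/\varepsilon}$. For large $C$, the corresponding scaled submatrix of the approximation is strictly diagonally dominant. Its rank is therefore at least a constant times $\min(h^{-d},\varepsilon^{-d/2})$. Corrections confined to short distances do not affect such a block when the cubes are far apart.

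### 7.3. The threshold for $p=1$

The restriction $\varepsilon\ge h$ reflects a real difference between $p=1$ and $p>1$. The proof uses incidence graphs without four-cycles, as in Nechiporuk's lower bound for monotone circuits [18].

**Proposition 10.** *Let $M=\mathbb R^d/\mathbb Z^d$ with $d\ge5$, and fix $0<\gamma\le1$ and $A>0$. For all small $h$ there is an $h$-separated set with the following property. For $\varepsilon=h^{1+\gamma}$, every network whose entries are within a factor $h^{-A}$ of $e^{-\operatorname{dist}/\varepsilon}$ has $\Omega(h^{-d-\gamma/50})$ arcs.*

*Proof.* Put $m=\lfloor h^{-\gamma/50}\rfloor$, $\tau=hm^{-16}$, and $\rho=2m^{10}h$. Consider integer points $(u,v)\in[1,m]\times[1,2m^2]$ and lines $v=au+b$ with integer $(a,b)\in[1,m]\times[1,m^2]$. There are $m^4$ incidences, and

$$(v-au-b)^2=v^2+b^2-\xi\cdot\zeta,\qquad\xi=(u^2,uv,v,u),\quad\zeta=(-a^2,2a,2b,-2ab).$$

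Regard $\xi,\zeta$ as vectors in $\mathbb R^{d-1}$; their norms are $O(m^3)$. Numbering from zero, represent the $i$th point by $x=(\tau\xi,2ih)$ and the $j$th line by $y=(\tau\zeta,\rho+(2j+1)h)$. Mark the incident pairs. We have

$$|y-x|=(y-x)_d+\frac{\tau^2}{2\rho}\big(|\xi-\zeta|^2+O(1/m)\big).$$

Two distinct points cannot both lie on two distinct lines. Hence marked pairs with $x\ne x'$ and $y\ne y'$ satisfy

$$|y'-x|+|y-x'|-|y-x|-|y'-x'|\ge\tau^2/(2\rho).\tag{12}$$

Fill a cube of side $1/4$ with translates of this configuration by

$$\big(3he+(l\bmod m^{11})\tau m^4e_1,\ 4m^3hl\big),\qquad e\in\mathbb Z^{d-1},\ l\in\mathbb Z,$$

where $e_1$ is the first coordinate vector. The resulting set is $h$-separated and has $\Omega(h^{-d}m)$ marked pairs.

Inequality (12) also holds for pairs from different copies. This is immediate if $|y'-x|>3\rho$. Otherwise the first $d-1$ coordinates of $y'-x$ have norm at least $\tau m^4/2$. Then $|y'-x|-(y'-x)_d\ge\tau^2m^8/(24\rho)$, whereas this excess is $O(\tau^2m^6/\rho)$ for a marked pair. The last coordinates cancel in (12).

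Let a network with $N$ vertices and matrix $\widetilde H$ satisfy the hypothesis. We may assume $N\le h^{-2d}$. Let $\pi_{xy}(o)$ be the fraction of the path weight from $x$ to $y$ that passes through the vertex $o$. Exchanging the tails of two paths at $o$ gives, for pairs as in (12),

$$\pi_{xy}(o)\,\pi_{x'y'}(o)\le\frac{\widetilde H_{xy'}\widetilde H_{x'y}}{\widetilde H_{xy}\widetilde H_{x'y'}}\le h^{-4A}e^{-m^8/4}<\frac1{4N^2}.$$

By a union bound, each marked pair has a path on which $\pi_{xy}\ge1/(2N)$ at every vertex. Choose one such path per pair. Any two chosen paths through a vertex share an endpoint. So they all have the same source, or they all have the same sink.

The first vertex of a chosen path is of the first kind, and its last vertex is of the second kind. Some arc of the path therefore goes from a vertex of the first kind to one of the second. No other chosen path uses this arc, so there are at least as many arcs as marked pairs. ∎

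## 8. Conclusions

On separated samples of a fixed closed smooth manifold, the heat kernel has a nonnegative factorization of size $h^{-d}(ht\delta)^{-o(1)}$ with relative error $\delta$ in every entry. The geodesic kernels have factorizations of the corresponding size, with the accuracy stated in Theorem 2. The midpoint identity underlying [22] thus leads to almost linear Bregman iterations on curved spaces. For the heat kernel and for $p>1$, this remains true far below the sampling scale.

Three questions remain open. Near the cut locus we have only the bound of Theorem 2(a) for the geodesic kernel when $\varepsilon>h^2$ or $p=1$. The threshold for $p=1$ is proved sharp only for $d\ge5$. Finally, the construction uses accurate Taylor coefficients of the distance and of the heat kernel. We have not analyzed the cost of obtaining them from a mesh, and a practical method would also require much smaller constants.

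## Appendix A. Short programs for minima and Laplace integrals

We use two facts about a fixed semialgebraic function $F$ defined over $\mathbb Q$. See [5] for quantifier elimination and uniform finiteness.

**Evaluation.** *For rational $\lambda$, the integer $\lfloor2^NF(\lambda)\rfloor$ is computable in space logarithmic in $N$ and in the length of $\lambda$.*

Describe the graph of $F$ without quantifiers. Then $F(\lambda)$ is a root of one of finitely many fixed integer polynomials $Q(\lambda,\cdot)$ that does not vanish identically at this $\lambda$. Jeřábek [15] proves that the roots of rational polynomials of fixed degree can be approximated to $N$ binary digits in uniform $\mathrm{TC}^0$, hence in logarithmic space. This leaves boundedly many candidates $u$ for the integer. A fixed quantifier-free formula, evaluated at $\lambda$, $2^{-N}u$, and $2^{-N}(u+1)$, identifies the correct one.

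**Integration.** *Let $F(\lambda,z)$ be bounded, with $z\in[0,1]^d$, and fix $D$. There is a bounded semialgebraic $F^*$ over $\mathbb Q$ such that, for every integer $m\ge2$ and uniformly in $\lambda$,*

$$\int F(\lambda,z)\,dz=\sum_i\omega_iF^*(\lambda,u_i)+O(m^{-D}).\tag{13}$$

*There are $O((m\log m)^d)$ terms. The nodes and weights are rational, have $O(\log m)$ bits, and are independent of $\lambda$. Also $\sum|\omega_i|=O(1)$.*

The argument uses the derivative estimate behind Yomdin's parametrization [25]. First let $d=1$. There are boundedly many semialgebraic breakpoints $0=\alpha_0(\lambda)\le\dots\le\alpha_L(\lambda)=1$ between which $F(\lambda,\cdot)$ is $C^{D+1}$ and each of its first $D+1$ derivatives has constant sign. Rescale one such interval to $(0,1)$, call the resulting function $f$, and put $\Delta=\min(u,1-u)$. For $1\le j\le D$ the function $|f^{(j)}|$ is monotone, so

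$$\frac\Delta2|f^{(j)}(u)|\le2\sup_{|u'-u|\le\Delta/2}|f^{(j-1)}(u')|.$$

By induction, $|f^{(j)}(u)|\le C_j\Delta^{-j}$. The function

$$F^*(\lambda,u)=\sum_l(\alpha_l-\alpha_{l-1})\,F\big(\lambda,\alpha_{l-1}+(\alpha_l-\alpha_{l-1})u\big)$$

has the same integral as $F$ and satisfies these derivative bounds.

For $1\le j\le D\log_2m$, divide $[2^{-j-1},2^{-j}]$ and its mirror image about $1/2$ into $m$ equal parts. On each part use the interpolatory rule with $D$ equally spaced interior nodes. The total error, including the omitted ends, is $O(m^{-D})$. For $d>1$, apply this construction to one variable at a time, treating the other variables and the earlier nodes as parameters. This proves (13).

*Proof of Lemma 7.* Round $\theta$ and $\varepsilon$ to $O(\log\Lambda)$ digits. On a dyadic grid of side about $\Lambda^{-\eta}$, replace $\Phi$ by Taylor polynomials of a large fixed degree with rounded coefficients. The error can be made smaller than any prescribed power of $1/\Lambda$. There are $\Lambda^{O(\eta)}$ polynomials. Selecting and evaluating one shows that $\Phi$ is easy.

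Substituting $\theta$ leaves a list of polynomials in $z$, each on a closed cube intersected with a simplex. The minimum of such a polynomial and its lexicographically first minimizer are fixed semialgebraic functions of the coefficients and the corners. By the evaluation fact, their digits have programs of size polynomial in $\log\Lambda$. Selecting the smallest computed value gives an approximation $\hat\mu$ to $\min_z\Phi$. Rounding the corresponding minimizer down gives the required point.

Since $\Phi$ is Lipschitz, the integral

$$I=\int e^{-(\Phi-\hat\mu)/\varepsilon}\,dz$$

lies between $\varepsilon^d/C$ and $C$. It therefore suffices to compute $I$ with negligible absolute error. Replace $e^{-s}$ by zero for $s>\log^2\Lambda$. On $[-1,\log^2\Lambda]$, replace it by a piecewise polynomial of fixed degree with rounded coefficients and $\Lambda^{O(\eta)}$ pieces.

Up to negligible error, $I$ is then a sum of $\Lambda^{O(\eta)}$ integrals $\int F(\lambda,z)\,dz$, one for each cell and each piece. Here $F$ is one fixed semialgebraic function, which we may truncate to $[0,3]$. The parameter $\lambda$ lists the coefficients, the endpoints, $\hat\mu$, and $\varepsilon$. Apply (13) with $m=\lceil\Lambda^\eta\rceil$ and a large fixed $D$. Evaluating and adding the $\Lambda^{O(\eta)}$ terms takes programs of size $\Lambda^{O(\eta)}$.

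Finally, compute $\log I$ by locating the leading binary digit and using the regularity of the logarithm on $[1,2]$. Thus $\hat\mu-\varepsilon\log I$ is easy. ∎
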